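# One Call Suffices: A Sample-Optimal, Learner-Oblivious Agnostic to Realizable Reduction for 0-1 Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic to realizable reductions in the Unified PAC Learning framework of Hanneke, Meng, and Shaeiri (2025), which covers every 0-1 valued loss. Given a realizable learner that needs $m$ examples to reach error $\epsilon$, their representation preserving reduction calls it exponentially many times, and its sample bound is of order at least $m/\epsilon^2$. We show that one call suffices, and that the input to this call can be prepared without knowing the learner. For every concept class and all $m,\epsilon,\delta$, we construct a randomized *cleaner* that turns $\mathcal O(m/\epsilon+\log(e/\delta)/\epsilon^2)$ examples from an arbitrary distribution into a realizable distribution. Take any procedure that sees $m$ draws from the latter. Except with probability $\delta$, if the procedure fits that distribution to error $\epsilon$, then its excess risk on the original distribution is at most $2\epsilon$. The sample size is optimal up to a constant in the worst case over classes. The same cleaner attains fast rates under Massart and Tsybakov noise. It needs to know the concept class and is not computationally efficient. A variant that is no longer oblivious has the same sample bound and uses one call to empirical risk minimization and $\mathcal O(\log\log(1/\epsilon))$ calls to the learner.

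## 1. Introduction

Realizable and agnostic learnability coincide for every 0-1 valued loss, even when uniform convergence fails and empirical risk minimization (ERM) does not learn. The simplest conceivable explanation would be that noise can be removed from data: a preprocessing step produces realizable data, and any realizable learner does the rest. Is this explanation correct? If so, does it cost more examples than agnostic learning itself?

The known general reductions work differently. David et al. (2016) boost a realizable learner into a sample compression scheme, so their output is a vote among many predictors. Hopkins et al. (2022) run the learner on all labelings of a sample and validate the results, which can fail when there are infinitely many labels. Hanneke, Meng, and Shaeiri (2025), henceforth HMS, run it on all subsamples instead. Their reduction covers every 0-1 valued loss and is *representation preserving*, meaning that it returns an output of the realizable learner.

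The HMS reduction calls the learner exponentially many times and evaluates every output. It also turns realizable sample complexity $d/\epsilon$ into $d/\epsilon^3$, whereas compression gives roughly $d/\epsilon^2$. In their Remark 6.2, HMS ask whether the extra factor can be necessary, and they relate the question to proper sample compression.

We show that the simplest explanation is correct and that, in the worst case, it costs only a constant factor. Our reduction has the form

$$
\text{noisy sample}\ \longrightarrow\ \text{realizable distribution}\ \longrightarrow\ \text{one run of the learner}.
$$

The first step knows the concept class and the parameters $m,\epsilon,\delta$. It knows neither the learner nor its hypothesis class, and it never sees a hypothesis. The output of the single run is returned unchanged. Hence every guarantee that the learner makes on all realizable inputs, whether about its running time, the form of its output, or the margin on its training set, applies to the final predictor.

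The reduction turns $d/\epsilon$ into $d/\epsilon^2$ with no logarithmic loss, so the extra factor of HMS is unnecessary for randomized learners. It also improves both of their representation preserving bounds for noise models by a factor of $1/\epsilon$, up to logarithms. The obvious cleaner, which deletes the mistakes of an empirical risk minimizer, cannot do this: we show that it can require $\Omega(m/(\epsilon^2\log(1/\epsilon)))$ examples.

### 1.1. Overview of the Main Result and Technique

**Theorem 1.1** (Informal)**.** *Fix a 0-1 valued loss, a concept class $\mathcal C$, and parameters $m,\epsilon,\delta$. There is a randomized map from*

$$
\mathcal O\left(\frac m\epsilon+\frac{\log(e/\delta)}{\epsilon^2}\right)
$$

*examples to a realizable distribution $\widehat{\mathcal D}$ with the following property. Let $\mathbf A$ be any learner that, on every realizable distribution, reaches error $\epsilon$ from $m$ examples with probability at least $1-\beta$. Then, for every data distribution, one run of $\mathbf A$ on $m$ draws from $\widehat{\mathcal D}$ has excess risk at most $2\epsilon$ with probability at least $1-\beta-\delta$.*

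The construction starts from a largest realizable subset $R$ of a sample of size $n$. This set may overfit. A learner that receives $m$ draws from $R$ can obtain about $m$ bits concerning it, which is enough to inherit overfitting of order $\sqrt{m/n}$.

We therefore dilute $R$ with copies of one of its examples. At scale $\gamma\in[\epsilon,1]$, the learner sees at most about $m\epsilon/\gamma$ informative draws, yet it must be correct on all but $\gamma n$ examples of $R$. The cleaner decreases $\gamma$ geometrically. At each scale it asks whether *any* procedure could use these draws to locate $R$ inside the sample, with $\mathcal O(\gamma n)$ errors of either kind.

- If no procedure can, then a predictor that is correct on nearly all of $R$ must also be correct on many examples outside $R$. It then beats the best concept on the sample, and the cleaner stops.
- If some procedure can, then its guess predicts which examples will be kept at the next scale. That scale adds only about $m\epsilon\log(1/\gamma)$ relevant bits, and they affect only a fraction $\mathcal O(\gamma)$ of the sample.

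A chaining argument bounds the total overfitting by roughly $\sum_\gamma\sqrt{\gamma\log(1/\gamma)\,m\epsilon/n}=\mathcal O(\sqrt{m\epsilon/n})$.

### 1.2. Organization

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 proves the reduction and gives its consequences. Section 5 treats noise models, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Related Work

**Reductions.** Passing to a largest realizable subsample is an idea of David et al. (2016). The closest precedents for a single call come from private learning. There, a sample is relabeled by a near-optimal concept and handed to a realizable learner (Beimel et al., 2015; Alon et al., 2020; Li et al., 2025). Those arguments use uniform convergence for VC classes. We do not assume that a good concept can be identified from data.

**Proper Compression.** Chernikov (2026) proved that binary classes of VC dimension $d$ have proper compression schemes of size $2^{\mathcal O(d)}$. Exponential size can be necessary (arXiv:2612.44200). We use no compression scheme for the class.

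**Optimal Rates.** Pabbaraju (2026) determined the realizable multiclass sample complexity in terms of the DS dimension. Zou (2026) determined the agnostic sample complexity of binary partial concept classes. Cohen et al. (2025) showed that, for unrestricted multiclass learners, the coefficient of $1/\epsilon^2$ is the Natarajan dimension up to logarithms, which can be much smaller than the DS dimension. These works design particular learners. Our guarantee holds for every realizable learner, and its optimality is in the worst case over classes.

**Techniques.** We arrange the data in pairs, as in symmetrization and in Steinke and Zakynthinou (2020), and we use chaining (Dudley, 1967). Describing a sequence by the places where a predictor errs is familiar from Ben-David et al. (2009). Padding with one heavy point comes from the lower bound of Ehrenfeucht et al. (1989). Lemma 4.2 is an elementary relative of the hard-core lemma of Impagliazzo (1995). Guarantees that survive arbitrary post-processing are studied in adaptive data analysis (Cummings et al., 2016; Blanc, 2023).

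## 3. Preliminaries

### 3.1. Notations

An instance of Unified PAC Learning is a tuple $\mathcal Q=(\mathcal X,\mathcal Y,\mathcal A,\mathcal L,\mathcal C,\mathcal H)$. The loss is a function $\mathcal L:\mathcal A\times\mathcal Y\to\{0,1\}$. The concept class $\mathcal C$ and the hypothesis class $\mathcal H$ are sets of predictors $\mathcal X\to\mathcal A$. We also allow partial concepts, which incur loss $1$ wherever they are undefined. We make the usual measurability assumptions, and all algorithms may be randomized.

For an example $z=(x,y)$, put $\chi_h(z)=1-\mathcal L(h(x),y)$. The risk of $h$ is $L_{\mathcal D}(h)=1-\mathbb E_{\mathcal D}\chi_h$, and $L_S(h)$ is its empirical risk on $S$. A sample or a distribution is *realizable* if some concept has zero risk on it. Our benchmark is

$$
\operatorname{opt}(\mathcal D)=\sup_{n\ge1}\ \mathbb E_{S\sim\mathcal D^n}\min_{c\in\mathcal C}L_S(c).
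$$

This is the approximation error of Alon et al. (2022) for partial classes. It is always at most $\inf_{c\in\mathcal C}L_{\mathcal D}(c)$, so our upper bounds also hold for the usual benchmark.

We assume that some single example $z_0$ is realizable, since otherwise $\operatorname{opt}(\mathcal D)=1$. The point mass at $z$ is written $[z]$, while $[n]=\{1,\dots,n\}$ for an integer $n$. The letters $C,C'$ denote absolute constants.

Besides the inequalities of Hoeffding and McDiarmid, we use the following Chernoff bound (Mitzenmacher and Upfal, 2005, Theorem 4.4). If $X$ is a sum of independent Bernoulli variables, then

$$
\Pr(X\ge x)\le 2^{-x}\qquad\text{for all }x\ge 6\,\mathbb EX. \tag{1}
$$

### 3.2. Definitions

**Definition 3.1** (Realizable Learner)**.** A map $\mathbf A$ from $m$ examples to predictors is an *$(m,\epsilon,\beta)$-learner* if $\Pr_{T\sim\mathcal D^m}(L_{\mathcal D}(\mathbf A(T))>\epsilon)\le\beta$ for every realizable $\mathcal D$.

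We write $\mathcal M^{\mathrm{RE}}(\epsilon,\delta)$ and $\mathcal M^{\mathrm{AG}}(\epsilon,\delta)$ for the optimal realizable and agnostic sample complexities of learners with outputs in $\mathcal H$.

**Definition 3.2** (Cleaner)**.** An *$(m,\epsilon,\delta)$-cleaner with excess $\epsilon'$* is a randomized map from samples $U$ of a fixed size to realizable distributions $\widehat{\mathcal D}$ with the following property. Let $\mathcal D$ be any distribution, and let $\mathbf A$ be any randomized map from $m$ examples to predictors. If $U$ is drawn i.i.d. from $\mathcal D$, $T\sim\widehat{\mathcal D}^m$, and $h=\mathbf A(T)$, then

$$
\Pr\left(L_{\widehat{\mathcal D}}(h)\le\epsilon\ \text{ and }\ L_{\mathcal D}(h)>\operatorname{opt}(\mathcal D)+\epsilon'\right)\le\delta .
$$

The map $\mathbf A$ may depend on $\mathcal D$ and on the description of the cleaner, but it has access to $U$ only through $T$. If $\mathbf A$ is an $(m,\epsilon,\beta)$-learner, its output has excess risk at most $\epsilon'$ with probability at least $1-\beta-\delta$.

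## 4. Reduction

### 4.1. General Reduction

Throughout, $m\ge1$, $\epsilon\in(0,1/2]$, $\delta\in(0,1)$, and

$$
\kappa_0=m\epsilon+\ln(e/\delta).
$$

**Theorem 4.1** (Agnostic → Realizable with One Call)**.** *There is an absolute constant $C$ such that the following holds for every 0-1 valued loss and every class $\mathcal C$. If $\tau\in(0,\epsilon]$ and $n\ge C\kappa_0/\tau^2$, then Algorithm 1, run on $2n$ examples, is an $(m,\epsilon,\delta)$-cleaner with excess $\epsilon+\tau$.*

Taking $\tau=\epsilon$ gives Theorem 1.1. We first describe the objects used by the algorithm.

**Scales.** A sequence $1=\gamma_0>\gamma_1>\dots>\gamma_r=\epsilon$ is *admissible* if

$$
\gamma_j\le\gamma_{j-1}/2\quad(1\le j<r),\qquad \gamma_j\ge\gamma_{j-1}^{3/2}/2\quad(1\le j\le r).
$$

Put $\theta_j=\epsilon/\gamma_j$. Admissibility gives

$$
\gamma_{j-1}\le2^{1-j},\qquad \theta_j\le 2^{j+1-r}\qquad(1\le j\le r). \tag{2}
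$$

Algorithm 1 uses the *dyadic* sequence, with $r=\lceil\log_2(1/\epsilon)\rceil$ and $\gamma_j=2^{-j}$ for $j<r$. The lemmas below hold for every admissible sequence.

**Dilution.** Fix a rule that assigns to each $S=(z_1,\dots,z_n)$ a largest set $R=R(S)\subseteq[n]$ whose examples form a realizable sample. Draw an *anchor* $t^\circ$ uniformly from $R$. The level-$j$ distribution is

$$
\widehat{\mathcal D}_{S,j}=\frac{\theta_j}{n}\sum_{t\in R}[z_t]+\left(1-\frac{\theta_j|R|}{n}\right)[z_{t^\circ}].
$$

If $R=\emptyset$, we set $\widehat{\mathcal D}_{S,j}=[z_0]$. In either case the distribution is realizable, and

$$
L_{\widehat{\mathcal D}_{S,j}}(h)\le\epsilon\quad\Longrightarrow\quad h\text{ errs on at most }\gamma_jn\text{ indices of }R. \tag{3}
$$

We generate $m$ draws from this distribution using $m$ independent *slots*. Each slot is *active* with probability $\theta_j$. An active slot carries a uniform index $t\in[n]$, called its *probe*. A slot yields its probe if it is active and the probe lies in $R$. Otherwise it yields the anchor.

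**Halves and patterns.** Arrange the input as $U=(z_{t,b})$, indexed by the set of *positions* $[n]\times\{0,1\}$. A vector $\sigma\in\{0,1\}^n$ selects the half $S_\sigma=(z_{t,\sigma_t})_{t\le n}$. Put $R_\sigma=R(S_\sigma)$.

A *pattern* is a function $g$ from positions to $\{0,1\}$. Given $\sigma$, write

$$
g^+=\{t:g(t,\sigma_t)=1\},\qquad g^-=\{t:g(t,1-\sigma_t)=1\}.
$$

A predictor $h$ has the pattern $(t,b)\mapsto\chi_h(z_{t,b})$, and we write $h^+,h^-$ for the corresponding sets. A pattern $g$ is *$j$-close* if

$$
|g^+\triangle R_\sigma|\le4\gamma_jn .
$$

**Views and guessers.** If $|R_\sigma|>\gamma_jn$, the *view* $V_j$ is the sequence of positions $(t,\sigma_t)$ for the $m$ indices $t$ yielded at level $j$. Otherwise $V_j$ is *blank*. For bookkeeping, a blank view has slots as usual and an anchor that is uniform in $[n]$.

A *guesser* is a randomized map from views to patterns that sends the blank view to the zero pattern. The zero pattern is $j$-close whenever $V_j$ is blank. For fixed $U$, any map $\mathbf A$ defines a guesser: on a nonblank view, run $\mathbf A$ on the examples at the given positions and return the pattern of its output.

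The first lemma separates the halves on which $R_\sigma$ can be guessed from those on which it cannot. Put $\delta_j=2^{-j-4}\delta$.

**Lemma 4.2.** *Fix $U$ and $1\le j<r$, and let $\sigma$ be uniform. There are a set $\Sigma_j\subseteq\{0,1\}^n$, containing every $\sigma$ with $|R_\sigma|\le\gamma_jn$, and a guesser $\mathbf G_j$ such that:*

1. *for each $\sigma\in\Sigma_j$, the pattern $\mathbf G_j(V_j)$ is $j$-close with conditional probability at least $\delta_j^2$;*
2. *for each guesser $\mathbf B$, $\Pr(\sigma\notin\Sigma_j\text{ and }\mathbf B(V_j)\text{ is }j\text{-close})\le2\delta_j$.*

*Both depend on $U$ only through the finite table $(R_\sigma)_\sigma$.*

*Proof of Lemma 4.2.* Start with $\Sigma_j=\{\sigma:|R_\sigma|\le\gamma_jn\}$. While some deterministic guesser violates item 2, take the first one in a fixed order. Add to $\Sigma_j$ every $\sigma$ at which this guesser is $j$-close with conditional probability at least $\delta_j$.

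The vectors that remain outside $\Sigma_j$ contribute at most $\delta_j$ to the violation, so the newly added vectors have total probability greater than $\delta_j$. The process therefore stops after fewer than $1/\delta_j$ rounds. Item 2 then holds for randomized guessers by averaging. Let $\mathbf G_j$ be the uniform mixture of the guessers that were taken, or any guesser if there were none. It satisfies item 1. $\square$

---

**Algorithm 1** Learner-Oblivious Cleaner

**Input:** Concept class $\mathcal C$, parameters $m,\epsilon,\delta$, and a sample $U$ of $2n$ examples.

1. Draw $\sigma$ uniformly from $\{0,1\}^n$.
2. Let $J$ be the least $j<r$ with $\sigma\notin\Sigma_j$. If there is none, let $J=r$.
3. Return $\widehat{\mathcal D}_{S_\sigma,J}$.

---

The analysis has three parts. Lemma 4.3 shows that a sequence of close guesses carries little information about $\sigma$. Lemma 4.4 uses this to compare the two halves of $U$. Lemma 4.5 passes from the unused half to $\mathcal D$.

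For the first two parts, fix $U$, a level $i\le r$, and guessers $\mathbf B_1,\dots,\mathbf B_i$. In the *guessing experiment*, $\sigma$ is uniform, the views $V_1,\dots,V_i$ are independent given $\sigma$, and $g_k=\mathbf B_k(V_k)$, with independent internal randomness. Let $g_0$ be the zero pattern, which is always $0$-close. Let $E$ be the event that $g_k$ is $k$-close for every $k<i$. Let $I\subseteq[n]$ be the set of all anchors and probes at levels $1,\dots,i$.

**Lemma 4.3.** *Let $\kappa\ge\max\{m\epsilon,i\}$ and $\lambda\in(0,1/32]$, and put*

$$
K=26\kappa\sum_{k\le i}\frac{\gamma_{k-1}}{\gamma_k}\ln\frac e{\gamma_{k-1}},\qquad N=6m\sum_{k\le i}\theta_k+7i\kappa .
$$

*Let $f$ be a $\{-1,0,1\}$-valued function of positions, obtained from $(g_{i-1},g_i)$ by a fixed rule. Write $f_t^+=f(t,\sigma_t)$ and $f_t^-=f(t,1-\sigma_t)$. Except with probability $3e^{-\kappa}$, the event $E$ implies that $|I|\le N$ and*

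$$
\sum_{t\notin I}(f_t^+-f_t^-)\le8\lambda\sum_{t\notin I}|f_t^+|+\frac K\lambda, \tag{4}
$$

$$
\sum_{t\notin I}\left(f_t^++2\lambda|f_t^+|\right)\le\sum_{t\notin I}\left(f_t^-+8\lambda|f_t^-|\right)+\frac K\lambda. \tag{5}
$$

*Proof of Lemma 4.3.* We first treat a fixed $f$, and then count the possible $f$.

*A fixed function.* Let $(X,Y)$ be a uniformly random ordering of two numbers $u,v\in\{-1,0,1\}$. We claim that, for $|s|\le1/32$,

$$
\mathbb E\exp\left(s(X-Y)+2s^2|Y|-8s^2|X|\right)\le1 .
$$

If $u=v$, the exponent is nonpositive. If $u=-v\ne0$, the expectation is $\cosh(2s)e^{-6s^2}\le1$. In the remaining case we may assume $v=0\ne u$. The two exponents are then $su-8s^2$ and $-su+2s^2$. They sum to $-6s^2$, and each has square at most $2s^2$. The inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, proves the claim.

Apply the claim with $(X,Y,s)=(f_t^+,f_t^-,\lambda)$ and with $(X,Y,s)=(f_t^-,f_t^+,-\lambda)$. Suppose that $f$ and $I$ are fixed and that $(\sigma_t)_{t\notin I}$ is uniform. Markov's inequality then shows that each of (4) and (5) fails with probability at most $e^{-K}$.

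*Few slots are surprising.* Call an active slot at level $k$ *surprising* if its probe lies in $g_{k-1}^+\triangle R_\sigma$. Put $M_k=24\kappa\gamma_{k-1}/\gamma_k$. Let $E'$ be the event that every level $k\le i$ has at most $6m\theta_k+6\kappa$ active slots and at most $M_k$ surprising slots.

The slots at level $k$ are independent of $(\sigma,g_{k-1})$. If $g_{k-1}$ is $(k-1)$-close, the expected number of surprising slots is at most $4\gamma_{k-1}m\theta_k\le M_k/6$. By (1),

$$
\Pr(E\setminus E')\le2i\,2^{-6\kappa}\le e^{-\kappa}.
$$

On $E'$ we have $|I|\le N$.

*Counting.* Replace each anchor by a uniform element of $[n]$ that is independent of everything else, and form the views by the same rule. The anchor of a nonblank view at level $k$ was uniform on more than $\gamma_kn$ indices. Hence the original probability of any event is at most $\prod_{k\le i}\gamma_k^{-1}$ times its new probability.

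In the new experiment, condition on the anchors, the slots, the internal randomness of the guessers, and $(\sigma_t)_{t\in I}$. The other coordinates of $\sigma$ remain uniform. The view $V_k$, and hence $g_k$, is now determined by $g_{k-1}$, by whether $V_k$ is blank, and by the set of surprising slots. Indeed, for a probe $t$ we know $g_{k-1}(t,\sigma_t)$, so whether its slot is surprising tells us whether $t\in R_\sigma$.

On $E'$, level $k$ has at most $12\kappa/\gamma_k\le M_k/\gamma_{k-1}$ active slots. For $\gamma\in(0,1]$, a set of size at most $M/\gamma$ has at most $\gamma^{-M}(1+\gamma)^{M/\gamma}\le(e/\gamma)^M$ subsets of size at most $M$. Thus, on $E'$, the function $f$ lies in a list that is fixed by the conditioning and has size at most $\prod_{k\le i}2(e/\gamma_{k-1})^{M_k}$.

Finally,

$$
\ln\frac2{\gamma_k}\le\ln\frac e{\gamma_{k-1}}+\frac{\gamma_{k-1}}{\gamma_k}-1\le\frac{\gamma_{k-1}}{\gamma_k}\ln\frac e{\gamma_{k-1}}.
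$$

The size of the list, multiplied by $\prod_k\gamma_k^{-1}$, is therefore at most $e^{25K/26}\le e^{K-\kappa}$. By a union bound, the original probability that $E'$ holds while (4) or (5) fails is at most $2e^{-\kappa}$. $\square$

Now put $\kappa_i=12i^2\kappa_0$ for $i\ge1$. Let $K_i,N_i$ be the values of $K,N$ at level $i$ with $\kappa=\kappa_i$, and put

$$
\lambda_i=\min\left\{\frac1{32},\sqrt{\frac{K_i}{\gamma_{i-1}n}}\right\},\qquad \Gamma(g)=|g^+|-|g^-| .
$$

Say that *step $i$ is good* if

$$
\Gamma(g_i)-\Gamma(g_{i-1})\le8\lambda_i|g_i^+\triangle g_{i-1}^+|+K_i/\lambda_i+2N_i .
$$

This property depends only on $\sigma$, $g_{i-1}$, and $g_i$.

**Lemma 4.4.** *There is a number $B\le C'(\sqrt{\kappa_0n}+\kappa_0/\epsilon)$ for which the following hold.*

1. *In the guessing experiment, the probability that $E$ holds and step $i$ is not good is at most $3e^{-\kappa_i}$.*
2. *Suppose that $g_k$ is $k$-close for all $k<j$, that steps $1,\dots,j$ are good, and that $|R_\sigma\setminus g_j^+|\le\gamma_jn$. Then $|g_j^-|\ge|R_\sigma|-\gamma_jn-B$. If, in addition, $g_j$ is not $j$-close, then $|g_j^-|\ge|R_\sigma|+\gamma_jn-B$.*

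*Proof of Lemma 4.4.* For item 1, apply (4) to $f=g_i-g_{i-1}$. Each index in $I$ contributes at most $2$ to $\Gamma(g_i)-\Gamma(g_{i-1})$.

For item 2, put $w=|g_j^+\setminus R_\sigma|$. The triangle inequality gives $|g_i^+\triangle g_{i-1}^+|\le8\gamma_{i-1}n$ for $i<j$, and $|g_j^+\triangle g_{j-1}^+|\le8\gamma_{j-1}n+w$. Summing over the steps and using $8\lambda_j\le1/4$, we obtain

$$
\Gamma(g_j)\le\frac w4+B,\qquad\text{where}\quad B=\sum_{i\le r}\left(64\lambda_i\gamma_{i-1}n+K_i/\lambda_i+2N_i\right).
$$

Since $|g_j^+|\ge|R_\sigma|-\gamma_jn+w$, it follows that

$$
|g_j^-|\ge|R_\sigma|-\gamma_jn+\tfrac34w-B.
$$

If $g_j$ is not $j$-close, then $w>3\gamma_jn$. This gives both inequalities.

It remains to bound $B$. By (2), $\sum_{i\le r}\sum_{k\le i}\theta_k\le8$. Also $7i\kappa_i\le K_i$. Hence

$$
B\le\sum_{i\le r}\left(65\sqrt{K_i\gamma_{i-1}n}+34K_i\right)+96m .
$$

Admissibility gives $K_i\le624\,i^3\kappa_0\gamma_{i-1}^{-1/2}\ln(e/\gamma_{i-1})$. Since $i\le1+\log_2(1/\gamma_{i-1})$, this is $\mathcal O(\kappa_0\gamma_{i-1}^{-3/4})$. The numbers $\gamma_0,\dots,\gamma_{r-1}$ at least halve at each step, so $\sum_i\gamma_{i-1}^{1/8}=\mathcal O(1)$ and $\sum_i\gamma_{i-1}^{-3/4}=\mathcal O(1/\epsilon)$. Together with $m\le\kappa_0/\epsilon$, these estimates prove the bound. $\square$

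**Lemma 4.5.** *Let $U\sim\mathcal D^{2n}$ with $n\ge1/\epsilon^2$, and let $\sigma$ be uniform and independent of $U$. For each $j\le r$, let $h_j$ be the output of $\mathbf A$ on $m$ draws from $\widehat{\mathcal D}_{S_\sigma,j}$. Put $s=\sqrt{\kappa_0/n}$. With probability at least $1-\delta/2$, all of the following hold:*

$$
1-\frac{|R_\sigma|}n\le\operatorname{opt}(\mathcal D)+s,\qquad L_{\mathcal D}(h_r)\le1-\frac{|h_r^-|}n+s,
$$

$$
L_{\mathcal D}(h_j)\le1-\frac{|h_j^-|}n+s+\gamma_j\qquad(j<r).
$$

*Proof of Lemma 4.5.* We have $1-|R_\sigma|/n=\min_cL_{S_\sigma}(c)$. By McDiarmid's inequality, the first bound fails with probability at most $e^{-2\kappa_0}$.

Each $h_j$ is independent of the unused half of $U$. By Hoeffding's inequality, the other bounds fail with total probability at most $e^{-2\kappa_0}\bigl(1+\sum_{j<r}e^{-2n\gamma_j^2}\bigr)$. By (2), $n\gamma_j^2\ge4^{r-1-j}$, so the sum is less than $1$. Finally, $3e^{-2\kappa_0}\le\delta/2$. $\square$

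*Proof of Theorem 4.1.* Generate $h_1,\dots,h_r$ as in Lemma 4.5. The level $J$ is a function of $(U,\sigma)$, so we may take the output to be $h=h_J$.

Fix $U$. We construct auxiliary patterns, independently given $\sigma$. For $k<J$, draw $g_k$ from the law of $\mathbf G_k(V_k)$ conditioned on being $k$-close. Let $g_J$ be the output of the guesser defined by $\mathbf A$, so that $g_J$ is the pattern of $h_J$ unless the view is blank.

Put $\rho_i=\prod_{k\le i}\delta_k^2$. Since $\ln(1/\delta_k)\le4k\kappa_0$, we have

$$
e^{-\kappa_i}\le\rho_i\delta_i. \tag{6}
$$

On the event $J>i$, compare the law of $(\sigma,g_1,\dots,g_i)$ with the guessing experiment for $\mathbf G_1,\dots,\mathbf G_i$. On the event $J=i$, compare it with the experiment for $\mathbf G_1,\dots,\mathbf G_{i-1},\mathbf A$. In each case the law is supported on $E$, and item 1 of Lemma 4.2 bounds its density by $1/\rho_i$. Lemma 4.4 and (6) now give

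$$
\Pr(J\ge i\text{ and step }i\text{ is not good})\le6e^{-\kappa_i}/\rho_i\le6\delta_i .
$$

For $j<r$, item 2 of Lemma 4.2 gives $\Pr(J=j\text{ and }g_j\text{ is }j\text{-close})\le2\delta_j$. These exceptions have total probability at most $8\sum_j\delta_j\le\delta/2$, for every $U$.

Exclude them and the exception in Lemma 4.5, and suppose that $L_{\widehat{\mathcal D}}(h)\le\epsilon$. We claim that

$$
L_{\mathcal D}(h)\le1-\frac{|R_\sigma|}n+\epsilon+\frac Bn+s. \tag{7}
$$

If $|R_\sigma|\le\epsilon n$, the right side is at least $1$. Otherwise the view at level $J$ is not blank, and (3) shows that item 2 of Lemma 4.4 applies. There are two cases.

- If $J=r$, then $|h^-|\ge|R_\sigma|-\epsilon n-B$.
- If $J<r$, then the pattern of $h$ is not $J$-close, so $|h^-|\ge|R_\sigma|+\gamma_Jn-B$.

In both cases Lemma 4.5 gives (7). Therefore

$$
L_{\mathcal D}(h)\le\operatorname{opt}(\mathcal D)+\epsilon+(C'+2)\sqrt{\frac{\kappa_0}n}+\frac{C'\kappa_0}{\epsilon n}\le\operatorname{opt}(\mathcal D)+\epsilon+\tau,
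$$

provided that $C$ is large enough. $\square$

### 4.2. Multiclass, List, Multilabel, and Partial Learning

**Corollary 4.6.** *For every instance $\mathcal Q$, with total or partial concepts, and all $\epsilon,\delta\in(0,1/2)$,*

$$
\mathcal M^{\mathrm{AG}}(2\epsilon,2\delta)=\mathcal O\left(\frac{\mathcal M^{\mathrm{RE}}(\epsilon,\delta)}\epsilon+\frac{\log(1/\delta)}{\epsilon^2}\right).
$$

*The bound is attained by a randomized learner that makes one call to an arbitrary optimal realizable learner.*

*Proof.* Apply Theorem 4.1 with $m=\max\{1,\mathcal M^{\mathrm{RE}}(\epsilon,\delta)\}$ and $\tau=\epsilon$. $\square$

Fix $\delta$ and suppose that the realizable sample complexity is $\Omega(1/\epsilon)$. Up to doubling the parameters, agnostic learning then costs a factor of $\mathcal O(1/\epsilon)$. In this sense, the gap of $\Omega(1/\epsilon^2)$ sought in Remark 6.2 of HMS cannot occur.

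Some learners have realizable sample complexity $\mathcal O((d+\log(1/\delta))/\epsilon)$. They exist for multiclass classes of DS dimension $d$ (Pabbaraju, 2026) and for binary partial classes of VC dimension $d$ (Aden-Ali et al., 2023). After cleaning, *every* such learner has agnostic sample complexity $\mathcal O((d+\log(1/\delta))/\epsilon^2)$. For partial classes, this is the optimal rate established by Zou (2026). The corollary applies equally to list and multilabel learning. A list learner keeps its list size, and a proper learner stays proper.

### 4.3. An Oracle-Efficient Variant

Algorithm 1 computes $R_\sigma$ for all $2^n$ halves and searches over all guessers. If we may inspect the learner's outputs, we can use the learner itself as the guesser.

**Theorem 4.7.** *Let $\mathbf A$ be an $(m,\epsilon,\beta)$-learner, and let $n\ge C\kappa_0/\epsilon^2$. There is an algorithm that uses $n$ examples, one ERM call for $\mathcal C$, and at most $r=\mathcal O(\log\log(4/\epsilon))$ calls to $\mathbf A$. It returns an output of $\mathbf A$ whose excess risk is at most $2\epsilon$ with probability at least $1-r\beta-\delta$.*

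*Proof of Theorem 4.7.* Use the admissible sequence $\gamma_j=\max\{\epsilon,\gamma_{j-1}^{3/2}/2\}$, stopped when it reaches $\epsilon$. It has the stated length. Compute $R(S)$ with the ERM call.

Go through the levels $j=1,\dots,r$, skipping each $j<r$ for which $|R(S)|\le\gamma_jn$. At every other level, run $\mathbf A$ on $m$ draws from $\widehat{\mathcal D}_{S,j}$. Return its output if $j=r$. Also return it if the set of indices on which it is correct differs from $R(S)$ in more than $4\gamma_jn$ places.

For the analysis, regard $S$ as the half $S_\sigma$ of a sample $U\sim\mathcal D^{2n}$. The algorithm performs the guessing experiment with every guesser defined by $\mathbf A$, and it stops at the first pattern that is not close or at level $r$. By Lemma 4.4, all steps up to the stopping level are good, except with probability $\sum_i3e^{-\kappa_i}\le\delta/2$. Every call achieves error at most $\epsilon$ on its input distribution, except with probability $r\beta$. Lemma 4.5 and item 2 of Lemma 4.4 now give (7), and the proof ends as before. $\square$

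## 5. Noise Models

Algorithm 1 needs fewer examples when the noise is benign, and it does not need to know that this is the case.

**Definition 5.1** (Variance Condition)**.** Let $c^*\in\mathcal C$ and $v\ge1$, and write $\mathcal E(h)=L_{\mathcal D}(h)-L_{\mathcal D}(c^*)$. The pair $(\mathcal D,c^*)$ satisfies the *$(v,\epsilon)$-variance condition* if every predictor $h$ with $\mathcal E(h)\ge\epsilon$ has

$$
\Pr_{z\sim\mathcal D}(\chi_h(z)\ne\chi_{c^*}(z))\le v\,\mathcal E(h).
$$

**Theorem 5.2** (Low Noise → Realizable with One Call)**.** *There is an absolute constant $C$ such that the following holds. Suppose that $(\mathcal D,c^*)$ satisfies the $(v,\epsilon)$-variance condition and that*

$$
n\ge C\,v\left(m+\frac{\ln(e/\delta)}\epsilon\right)\ln^4\frac e\epsilon .
$$

*Let $\widehat{\mathcal D}$ be the output of Algorithm 1 on $2n$ examples from $\mathcal D$. For every map $\mathbf A$, its output $h$ on $m$ draws from $\widehat{\mathcal D}$ satisfies*

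$$
\Pr\left(L_{\widehat{\mathcal D}}(h)\le\epsilon\text{ and }\mathcal E(h)>9\epsilon\right)\le\delta .
$$

Consider multiclass learning with the Bayes classifier $c^*$ in $\mathcal C$. Massart noise with margin $\Delta$ gives $\Pr(h\ne c^*)\le\mathcal E(h)/\Delta$. Tsybakov noise with parameters $(a,\alpha)$ gives $\Pr(h\ne c^*)\le a\,\mathcal E(h)^\alpha$. These are Equations (7) and (10) of HMS. For any 0-1 valued loss and any $c^*$, we also have $\Pr(\chi_h\ne\chi_{c^*})\le2L^*+\mathcal E(h)$, where $L^*=L_{\mathcal D}(c^*)$.

For a learner with $m=\mathcal O(d'/\epsilon)$, where $d'=d+\log(e/\delta)$, the theorem therefore yields the following sample sizes, up to the factor $\ln^4(e/\epsilon)$.

| Condition | $v$ | Sample size |
|---|---|---|
| Massart noise | $1/\Delta$ | $d'/(\Delta\epsilon)$ |
| Tsybakov noise | $a\epsilon^{\alpha-1}$ | $ad'/\epsilon^{2-\alpha}$ |
| Small risk | $1+2L^*/\epsilon$ | $d'(L^*+\epsilon)/\epsilon^2$ |

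HMS obtain the rates in the first two rows only through compression, which does not preserve the representation.

*Proof of Theorem 5.2.* Put $\kappa=\kappa_r=12r^2\kappa_0$ and $\lambda=1/(32v)$. Write $R=R_\sigma$, and let $Q$ be the set of indices of $S_\sigma$ on which $c^*$ is correct. Then $|Q|\le|R|$.

An excess above $9\epsilon$ is possible only if $1-L_{\mathcal D}(c^*)>9\epsilon$. In that case, a Chernoff bound gives $|R|>\epsilon n$ except with probability $e^{-\epsilon n}\le\delta/2$. By Lemma 4.2, the probability that $J<r$ and the pattern of $h_J$ is $J$-close is at most $\delta/8$.

Let $F_j$ be the event that all of the following hold:

- $|R|>\gamma_jn$ and $|R\setminus h_j^+|\le\gamma_jn$;
- if $j<r$, the pattern of $h_j$ is not $j$-close;
- $\mathcal E(h_j)>9\epsilon$.

By (3), it remains to bound $\sum_j\Pr(J=j,\,F_j)$. Draw $U\sim\mathcal D^{2n}$ and run the guessing experiment for $\mathbf G_1,\dots,\mathbf G_{j-1},\mathbf A$. Given $(U,\sigma)$ with $J=j$, the event $E$ is independent of $h_j$ and has probability at least $\rho_r$. Thus

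$$
\Pr(J=j,\,F_j)\le\Pr(E\cap F_j)/\rho_r .
$$

We will show that $\Pr(E\cap F_j)\le7e^{-\kappa}$. By (6), the sum is then at most $7r\delta_r\le\delta/4$, which completes the proof. Write $h=h_j$, and let $f$ be the pattern of $h$ minus the pattern of $c^*$.

*Step 1: few probes land in $h^+\setminus Q$.* By (2), each index receives at most $p=4m/n$ probes in expectation. By (1), except with probability $2e^{-\kappa}$, at most $6p|R\setminus Q|+2\kappa$ probes land in $R\setminus Q$, and at most $6p(n-|R|)+2\kappa$ land outside $R$.

A probe outside $R$ is replaced by the anchor, so its value does not affect $h$. Condition on $U$, $\sigma$, the anchors, the randomness of $\mathbf A$, the set of slots that probe outside $R$, and the contents of all other slots. This fixes $h$, and the probes outside $R$ remain independent and uniform on $[n]\setminus R$.

Put $W=h^+\setminus(R\cup Q)$. The number of probes in $W$ has conditional mean at most $6p|W|+2\kappa$. By (1), it is at most $36p|W|+12\kappa$ except with probability $e^{-\kappa}$.

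Let $u_1$ and $u_0$ be the numbers of elements of $h^+\setminus Q$ inside and outside $I$. There are at most $\kappa$ anchors, and $36p\le\lambda$ when $C$ is large. On $F_j$, we obtain

$$
u_1\le\lambda\,|(R\cup h^+)\setminus Q|+15\kappa\le\lambda(u_0+u_1+\gamma_jn)+15\kappa .
$$

Hence $u_1\le2\lambda u_0+\gamma_jn+30\kappa$.

*Step 2: the selected half.* We have

$$
\sum_tf_t^+\ge|h^+|-|R|,\qquad \sum_{t\in I}f_t^+\le u_1,\qquad u_0\le\sum_{t\notin I}|f_t^+|.
$$

On $F_j$, the difference $|h^+|-|R|$ is at least $2\gamma_jn$ if $j<r$, and at least $-\epsilon n$ if $j=r$. In both cases, Step 1 gives

$$
\sum_{t\notin I}\left(f_t^++2\lambda|f_t^+|\right)\ge-2\epsilon n-30\kappa . \tag{8}
$$

*Step 3: the unused half.* The unused half is independent of $(h,I)$. Condition on $(h,I)$ with $\mathcal E(h)>9\epsilon$, and put $\psi_t=f_t^-+8\lambda|f_t^-|$. The variance condition gives $\mathbb E\psi_t\le-\frac34\mathcal E(h)$ and $\mathbb E\psi_t^2\le2v\,\mathcal E(h)$. Using $e^y\le1+y+y^2$, we get $\mathbb Ee^{\lambda\psi_t}\le e^{-\lambda\mathcal E(h)/2}$. Therefore, except with probability $e^{-\kappa}$,

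$$
\sum_{t\notin I}\psi_t\le-\tfrac12\mathcal E(h)(n-|I|)+\kappa/\lambda . \tag{9}
$$

*Step 4: comparing the halves.* By Lemma 4.3, except with probability $3e^{-\kappa}$, the event $E$ implies (5) and $|I|\le N$. For dyadic scales, $K=\mathcal O(r^4\kappa_0)$ and $N\le24m+7r\kappa\le n/2$. Combining (5), (8), and (9) gives

$$
\tfrac14\mathcal E(h)\,n\le2\epsilon n+30\kappa+32v(K+\kappa)\le\tfrac94\epsilon n
$$

when $C$ is large. This contradicts $F_j$. The exceptions in the four steps have total probability at most $7e^{-\kappa}$. $\square$

## 6. Lower Bound

We first show that no cleaner improves on Theorem 4.1 in the worst case.

**Theorem 6.1.** *For every $m\ge1$ and $\epsilon,\delta\in(0,1/200]$, there is a binary class for which every $(m,\epsilon,\delta)$-cleaner with excess $2\epsilon$ needs $\Omega(m/\epsilon+\log(1/\delta)/\epsilon^2)$ examples.*

*Proof.* We use the classical lower bound for agnostic learning (Anthony and Bartlett, 1999, Theorem 5.2). For a binary class of VC dimension $d\ge1$ and $\epsilon',\delta'<1/64$, reaching excess risk $\epsilon'$ with confidence $1-\delta'$ requires $\Omega((d+\log(1/\delta'))/\epsilon'^2)$ examples. Its proof averages over distributions, so it also applies to randomized learners.

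Consider the class of all binary functions on $d$ points, with any consistent learner. For $d=1$, this is an $(m,\epsilon,0)$-learner. Composing it with a cleaner gives an agnostic learner, so the cleaner needs $\Omega(\log(1/\delta)/\epsilon^2)$ examples. This proves the theorem when $m\epsilon<20$.

If $m\epsilon\ge20$, consider also $d=\lfloor m\epsilon\rfloor$. The consistent learner fails with probability at most $2^de^{-m\epsilon}<1/200$. Hence a cleaner for this class needs $\Omega(d/\epsilon^2)=\Omega(m/\epsilon)$ examples. Choose whichever of the two classes gives the larger bound. $\square$

Next we show why Algorithm 1 dilutes. The *deletion rule* returns the uniform distribution on a largest realizable subsample of its input.

**Theorem 6.2.** *There is a constant $c_0>0$ such that the following holds whenever $\epsilon\le c_0$ and*

$$
\frac1{\epsilon^2}\le n\le\frac{c_0\,m}{\epsilon^2\ln(1/\epsilon)} .
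$$

*There are a multiclass class $\mathcal C$, an $(m,\epsilon,e^{-m\epsilon})$-learner $\mathbf A$, and a distribution $\mathcal D$ on which the deletion rule fails. Specifically, applying the rule to $n$ examples and running $\mathbf A$ on $m$ draws from the result gives risk greater than $\inf_{c\in\mathcal C}L_{\mathcal D}(c)+2\epsilon$ with probability at least $1/8$.*

*Proof.* We adapt a construction of Daniely et al. (2011). Put $k=\lceil10^5n\epsilon^2\rceil$ and $\mathcal X=[k]\times\{0,1\}$, regarded as $k$ pairs of points. For $A\subseteq\mathcal X$, let $f_A(x)$ be a special label $\star$ if $x\in A$, and the label $A$ otherwise. Let $\mathcal C$ consist of those $f_A$ for which $A$ contains exactly one point of each pair.

*The learner.* If $\mathbf A$ sees a label $A\ne\star$, it returns $f_A$. Otherwise it returns $f_{A'}$, where $A'$ contains every point except the partners of the points it has seen. Suppose the target is $f_A$. In the first case the error is zero. In the second case $A'\supseteq A$, so the error is at most the probability of a label other than $\star$. If that probability exceeds $\epsilon$, the second case occurs with probability at most $e^{-m\epsilon}$. Thus $\mathbf A$ is an $(m,\epsilon,e^{-m\epsilon})$-learner.

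*The distribution.* Every label is $\star$. The point $(i,1)$ has probability $(1/2+10\epsilon)/k$, and $(i,0)$ has probability $(1/2-10\epsilon)/k$. The best concept has risk $1/2-10\epsilon$. From each pair, the deletion rule keeps the copies of a most frequent point.

Call pair $i$ *reversed* if $(i,0)$ occurs strictly more often than $(i,1)$. Compare $\mathcal D$ with the distribution in which this one pair is unbiased. The Kullback–Leibler divergence between the laws of the two samples is at most $400n\epsilon^2/k\le0.004$. By Pinsker's inequality, their total variation distance is less than $0.05$.

Since $n/k\ge1/(2\cdot10^5\epsilon^2)$, an unbiased pair is tied with probability at most $0.1$ when $c_0$ is small. It is therefore reversed with probability at least $0.45$. Under $\mathcal D$, each pair is then reversed with probability at least $0.4$. It follows that, with probability at least $1/4$, at least $k/5$ pairs are reversed.

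A given pair occurs at least $n/(2k)$ times except with probability $e^{-n/(8k)}$. If it does, its weight after deletion is at least $1/(4k)$. So $\mathbf A$ fails to see the pair with probability at most $e^{-n/(8k)}+e^{-m/(4k)}$, which is at most $2\epsilon^2$ when $c_0$ is small. By Markov's inequality, at most $\epsilon k$ pairs are unseen, except with probability $2\epsilon\le1/8$.

Relative to the best concept, a seen reversed pair adds $20\epsilon/k$ to the risk. No seen pair lowers the risk, and an unseen pair lowers it by at most $1/(2k)$. With probability at least $1/8$, the excess risk is therefore at least

$$
20\epsilon\left(\tfrac15-\epsilon\right)-\tfrac\epsilon2>2\epsilon. \qquad\square
$$

## 7. Conclusion

For every 0-1 valued loss, agnostic learning can be split into two separate stages. The first depends on the concept class and produces a realizable distribution. The second is one run of an arbitrary realizable learner. This separation achieves the worst-case optimal sample size and adapts to low noise.

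The main open question is computational. Our oblivious cleaner makes exponentially many ERM calls, while the efficient variant must inspect the learner's outputs. We do not know whether an oblivious cleaner can attain the optimal sample size with polynomially many ERM calls.
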